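\documentclass[aps,onecolumn,nofootinbib]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Ntot}{N_{\rm tot}}
\newcommand{\gl}{\lambda}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\sx}{\sigma^{\rm x}}
\newcommand{\sy}{\sigma^{\rm y}}
\newcommand{\sz}{\sigma^{\rm z}}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\adj}{adj}

\begin{document}

\title{Optimal Duration and Sample Cost of Quantum State Tomography through a Single Drive Line}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Driving many qubits from one line saves wiring, but gives up the individual rotations on which state tomography relies. The Fourier protocol of Yanay and Tahan works in this setting, at the price of pulses whose duration is exponential in the number of qubits $N$. Here, we determine the cost of tomography for $N$ noninteracting qubits with arbitrary distinct couplings to the line and any pulse duration $T$. Up to absolute constant factors in the exponent and in $T$, the number of measurements needed is $\exp[N+E(T)]$, where $E$ is an explicit measure of how crowded the couplings are. For couplings spread evenly over a band of width $\Lambda$, a duration $O(N/\Lambda)$ gives the same variance $5^N/\Ntot$ as individual control, and implements any layer of single-qubit gates exactly. For any couplings in that band, a duration below a constant times $N/\Lambda$ requires $e^{\Omega(N^2)}$ measurements. For a frequency comb of spacing $\delta$ we find sharp constants: every product state can be prepared exactly within the Nyquist time $2\pi/\delta$, which is asymptotically the time needed to flip just one qubit selectively.
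\end{abstract}

\maketitle

\section{Introduction}

Quantum processors and simulators have grown to the point where one control line per qubit is a serious burden. A common alternative is to let a single field act on all qubits, and to tell them apart only by a static parameter such as a frequency or a coupling strength. Whether such a device can be characterized depends on two resources: the number of experimental runs, and the duration of each run, which must fit within the coherence time.

Yanay and Tahan \cite{YT} proposed a protocol for quantum state tomography (QST) in which each qubit rotates about a fixed axis for a random time. With individual control its total variance is $5^N/\Ntot$ after $\Ntot$ runs. With a shared drive, the protocol has to resolve exponentially many combinations of the rotation frequencies. For a frequency spread $\Lambda$ they estimate that this takes a time $T\gtrsim 6^N/\Lambda$ for QST and $T\gtrsim 3^N/\Lambda$ for the purity, which limits QST to five or six qubits. This leaves open whether the limit belongs to the protocol or to the hardware.

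Related work does not settle the question. Spin ensembles with a continuum of parameters are approximately controllable \cite{KL}, and the responses achievable by composite pulses are fully characterized \cite{SLR,LYC}. Time-optimal control has been formulated for finite ensembles \cite{Boozer} and solved in two-spin cases \cite{Assemat,Ji}; minimum-time estimates for more spins were left open in Ref.~\cite{Zhang}. Menta \emph{et al.}~\cite{Menta} obtain local addressing from couplings in geometric progression, so that the weakest coupling is exponentially small. Pulses with spectral nulls have been used to address three qubits on one line \cite{Matsuda}. Other schemes for QST under global control rely on interactions \cite{Tran,McGinley,Liu}. To our knowledge, no matching upper and lower bounds on the duration or the sample cost were known for $N$ qubits on a shared line.

Here, we give such bounds for every set of couplings and every duration. The necessary duration turns out to be linear in $N$. Above it, crosstalk can be cancelled exactly and the shared line costs nothing in measurements. Below it, the number of measurements is superexponential, whatever the pulses and the estimator.

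In Sec.~\ref{sec:model} we define the model and state the main theorem. Section~\ref{sec:upper} constructs the pulses and the estimator, and Sec.~\ref{sec:lower} proves the matching lower bound. In Sec.~\ref{sec:comb} we obtain sharp constants for evenly spaced frequencies. Two analytic estimates are left to the appendices.

\section{Characterization via a Shared Drive}\label{sec:model}

Consider $N$ noninteracting qubits, labeled by known and distinct numbers $\gl_1,\dots,\gl_N$. We treat two kinds of system. In a \emph{resonant} system, the case studied in Ref.~\cite{YT}, $\gl_q>0$ is the Rabi frequency of qubit $q$ at full drive amplitude, and in the rotating frame
\begin{equation}
H_q(t)=\tfrac12\gl_q\,[u_{\rm x}(t)\sx_q+u_{\rm y}(t)\sy_q],\qquad u_{\rm x}^2+u_{\rm y}^2\le1 .
\end{equation}
A common detuning amounts to a modulation of the drive phase, and is included. In a \emph{detuned} system, $\gl_q$ is the qubit frequency and
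\begin{equation}
H_q(t)=\tfrac12\gl_q\sz_q+\tfrac12\vec B(t)\cdot\vec\sigma_q ,
\end{equation}
where $\vec B$ is unrestricted and may include instantaneous common rotations.

A run consists of preparing the unknown state $\rho$, applying a pulse, and measuring every qubit along Z. The pulse may be random and may depend on earlier runs. It applies a unitary $U(\gl_q)$ to qubit $q$, which is therefore measured along the axis $\vec n(\gl_q)$ defined by $U(\gl)^{-1}\sz U(\gl)=\vec n(\gl)\cdot\vec\sigma$. For complex $\gl$ the anti-Hermitian part of the Hamiltonian has norm at most $|{\rm Im}\,\gl|/2$. Hence for a pulse of duration $T$ both $U$ and $\vec n$ are entire, and
\begin{equation}
\|U(\gl)^{\pm1}\|\le e^{T|{\rm Im}\,\gl|/2},\qquad |n_a(\gl)|\le e^{T|{\rm Im}\,\gl|},\quad a={\rm x,y,z}.
\label{eq:type}
\end{equation}

\subsection{Crowding Energy}

Let $g(h,\Delta)=\frac12\log(1+h^2/\Delta^2)$. We define the \emph{crowding energy} at duration $T$ by
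\begin{equation}
E(T)=\sum_{q=1}^N e_q,\qquad e_q=\max_{h\ge0}\Big[\sum_{r\ne q}g(h,\gl_q-\gl_r)-Th\Big]\ge0 .
\label{eq:E}
\end{equation}
We will use the elementary inequalities
\begin{equation}
\begin{gathered}
g(h,\Delta)\le h/|\Delta|,\qquad g(h+h',\Delta)\le g(2h,\Delta)+g(2h',\Delta),\\
g(h,\Delta)\le g(h_0,\Delta)+h/h_0,\qquad 2\sum_{m\ge1}g(h,m\delta)\le \pi h/\delta .
\end{gathered}
\label{eq:g}
\end{equation}
The last follows by comparing the sum with an integral.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that the following holds for every $N$, all distinct $\gl_1,\dots,\gl_N$ and every $T>0$, in both kinds of system.

(a) In the resonant case, assume $T\min_q\gl_q\ge1$. There is a nonadaptive protocol with pulses of duration at most $CT$, and an unbiased estimator $\hat\rho$, such that for every $\rho$
\begin{equation}
\mathbb E\sum_{\vec a,\vec b}|\hat\rho_{\vec a\vec b}-\rho_{\vec a\vec b}|^2\le\frac{5^N e^{68E(T)}}{\Ntot}.
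\label{eq:upper}
\end{equation}
If $E(T)=0$, every product unitary $U_1\otimes\dots\otimes U_N$ is implemented exactly, up to a global phase, by a pulse of duration at most $CT$.

(b) There are two orthogonal states such that any protocol with pulses of duration at most $T/800$, adaptive or not, needs
\begin{equation}
\Ntot\ge\tfrac13 e^{E(T)/4}
\end{equation}
runs to distinguish them with success probability $2/3$.
\end{theorem}

Let $N_*(T)$ be the least number of runs, of duration at most $T$, that estimate every state to a fixed small trace distance with probability $2/3$. The squared trace norm is at most $2^N$ times the squared Frobenius norm, and order $4^N$ runs are needed even with unrestricted measurements \cite{Haah}. So for absolute constants $c,C>0$,
\begin{equation}
c\,[N+E(800T)]-C\;\le\;\log N_*(T)\;\le\;C\,[N+E(T/C)],
\end{equation}
where the upper bound assumes $T\min_q\gl_q\ge C$ in the resonant case.

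\subsection{Scaling with System Size}

We evaluate $E$ in three cases.

\emph{Any couplings in a band.} Suppose all $\gl_q$ lie in an interval of width $\Lambda$. Taking $h=(N-1)/T$ in Eq.~\eqref{eq:E} gives
\begin{equation}
E(T)\ge N(N-1)\log\frac{N-1}{e\Lambda T}.
\end{equation}
Thus pulses shorter than a constant times $N/\Lambda$ require $e^{\Omega(N^2)}$ runs, however the couplings are chosen.

\emph{Separated couplings.} If $|\gl_q-\gl_r|\ge\delta$ for all $q\neq r$, Eq.~\eqref{eq:g} gives $E(T)=0$ for $T\ge\pi/\delta$. For couplings spread evenly over $[\Lambda,2\Lambda]$, a duration $O(N/\Lambda)$ therefore gives the variance $5^N/\Ntot$. Since the gates are exact, every other protocol based on individual rotations, including those for the purity, also carries over with no extra runs.

\emph{Random couplings.} Let the $\gl_q$ be independent and uniform on $[\Lambda,2\Lambda]$. We show in Appendix~\ref{app:random} that for $\Lambda T>2\pi N$
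\begin{equation}
\mathbb E\,E(T)\le-N\log\Big(1-\frac{2\pi N}{\Lambda T}\Big).
\label{eq:random}
\end{equation}
By Markov's inequality, with probability at least $0.9$ the numerator in Eq.~\eqref{eq:upper} is $5^Ne^{O(N^2/\Lambda T)}$ once $\Lambda T\ge4\pi N$. This is $e^{O(N)}$ at linear duration and $[5+o(1)]^N$ at any superlinear duration, even though the closest two couplings are typically only $\Lambda/N^2$ apart.

\section{Tomography with Phase-Modulated Pulses}\label{sec:upper}

We now prove Theorem~\ref{thm:main}(a). It suffices to treat resonant systems. Indeed, a detuned system can imitate any piecewise constant resonant pulse with couplings $\gl_q+\gl_0$ in the same time, by conjugating its free precession with common rotations. The shift $\gl_0$ is arbitrary and does not change $E$. We choose units with $T=1$ and write $E=E(1)$.

Our pulses consist of segments of equal length $\tau$, full amplitude and constant phase $\phi$. A segment applies
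\begin{equation}
R_\phi(\theta)=e^{-i\theta\sigma_\phi/2},\qquad\sigma_\phi=\sx\cos\phi+\sy\sin\phi,\qquad\theta=\tau\gl .
\end{equation}
Reversing the order of the segments and adding $\pi$ to each phase inverts a pulse. Preparing a product state from $\ket{0}^{\otimes N}$ is therefore equivalent to measuring along its Bloch vectors.

The construction has two parts. The first solves the linear problem of exciting one qubit and no other. It is proved in Appendix~\ref{app:interp}.

\begin{lemma}\label{lem:interp}
Suppose $\min_q\gl_q\ge1$. There are $\tau\in(0,1]$, numbers $\epsilon_q\ge0$ with $\sum_q\epsilon_q\le34E$, and odd trigonometric polynomials $b_q$ of degree at most $64/\tau$, such that
\begin{equation}
b_q(\tau\gl_r)=\delta_{qr},\qquad\sum_qe^{-\epsilon_q}|b_q(\theta)|\le C_1\quad\text{for all real }\theta .
\end{equation}
Here $C_1\geq1$ is an absolute constant, and $1/\tau=O(N+E+\max_q\gl_q)$.
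\end{lemma}

\subsection{Exact Rotations}

The second part removes the nonlinear crosstalk. Each qubit acquires a phase that depends on what is done to all the others, and we compensate for all these phases at once by a fixed point argument.

\begin{lemma}\label{lem:rot}
Every product state whose Bloch vectors have polar angles $\vartheta_q\le\pi e^{-\epsilon_q}$, and arbitrary azimuths $\beta_q$, can be prepared exactly by a pulse whose duration is at most an absolute constant.
\end{lemma}

\begin{proof}
We first recall the layer-stripping argument of Refs.~\cite{SLR,LYC}. Let $\psi(\theta)=\sum_{k=-d/2}^{d/2}\psi_ke^{ik\theta}\in\mathbb C^2$, with $k$ in integer steps, be a unit vector for all real $\theta$, with $\psi(-\theta)=\sz\psi(\theta)$. Then up to a phase
\begin{equation}
\psi(\theta)=R_{\phi_d}(\theta)\cdots R_{\phi_1}(\theta)\ket0
\label{eq:strip}
\end{equation}
for some $\phi_1,\dots,\phi_d$. For $d=0$ this is the symmetry condition. For $d\ge1$, the top coefficient of $\|\psi\|^2=1$ gives $\langle\sz\psi_{d/2},\psi_{d/2}\rangle=0$. So $\psi_{d/2}$ lies in the $-1$ eigenspace of some $\sigma_\phi$, and $\psi_{-d/2}=\sz\psi_{d/2}$ lies in its $+1$ eigenspace. Then $R_\phi^{-1}\psi$ satisfies the same hypotheses with $d-1$ in place of $d$.

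Put $m=\lfloor64/\tau\rfloor$ and $\eta=1/(2C_1)$, and fix amplitudes $0\le r_q\le\eta e^{-\epsilon_q}$. For $\alpha\in\mathbb R^N$ let
\begin{equation}
b_\alpha(\theta)=\sum_qr_qe^{i\alpha_q}b_q(\theta)=\sin\theta\;Q_\alpha(\cos\theta).
\end{equation}
Here $Q_\alpha$ is a polynomial of degree less than $m$, and $|b_\alpha|\le1/2$ by Lemma~\ref{lem:interp}. For real $x$, the polynomial $W_\alpha(x)=1-(1-x^2)|Q_\alpha(x)|^2$ is at least $3/4$ if $|x|\le1$ and at least $1$ otherwise. Hence there is a unique polynomial $A_\alpha$, of degree at most $m$, with $|A_\alpha|^2=W_\alpha$ on $\mathbb R$, $A_\alpha(1)=1$, and no zeros in the closed lower half plane. It depends continuously on $\alpha$. Indeed, its coefficients are bounded, and by Hurwitz's theorem any limit of such polynomials again has the three defining properties.

Let $\gamma_q(\alpha)$ be the change in the argument of $A_\alpha(x)$ as $x$ moves along the real line from $1$ to $\cos\tau\gl_q$. The map $\gamma:\mathbb R^N\to\mathbb R^N$ is continuous and periodic, hence bounded. By Brouwer's theorem there is a solution of
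\begin{equation}
\alpha=\beta+\gamma(\alpha).
\end{equation}
For this $\alpha$, apply Eq.~\eqref{eq:strip} to $\psi(\theta)=(A_\alpha(\cos\theta),b_\alpha(\theta))$ with $d=2m$. We obtain a pulse of duration $2m\tau\le128$ that takes qubit $q$, up to a phase, from $\ket0$ to
\begin{equation}
\sqrt{1-r_q^2}\,\ket0+r_qe^{i\beta_q}\ket1 .
\label{eq:small}
\end{equation}

To reach larger angles, take $M=\lceil\pi/(2\eta)\rceil$ and $r_q=\sin(\vartheta_q/2M)\le\eta e^{-\epsilon_q}$. Let $S_q$ be the rotation by $\vartheta_q/M$, about a horizontal axis, that takes $\ket0$ to the state \eqref{eq:small}. The pulse above acts as $U^{(1)}_q=S_qD_q$ with $D_q$ diagonal. The rotation $D_q^{-1}S_qD_q$ differs from $S_q$ only in its azimuth, so there is a second such pulse with $U^{(2)}_q=D_q^{-1}S_qD_qD_q'$ and $D'_q$ diagonal. Then $U^{(1)}_qU^{(2)}_q=S_q^2D_qD_q'$. After $M$ steps we have $S_q^M$ times a diagonal unitary. This prepares the required state in time at most $128M$.
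\end{proof}

In the original units, the pulse has $O(N+E(T)+T\max_q\gl_q)$ segments.

If $E=0$, all $\epsilon_q$ vanish and every product state can be prepared. Three such pulses then give any product unitary. First choose a pulse $V$ with $V_q^\dagger\ket0\propto U_q^\dagger\ket1$. Then $U_qV_q^\dagger$ has zero diagonal, so it is proportional to some $\sigma_{\phi_q}$. Choose $V'$ so that $V'_q\ket0$ is the $+1$ eigenvector of $\sigma_{\phi_q}$. Then
\begin{equation}
U_q\propto V'_q\,\sz\,V_q'^\dagger V_q .
\label{eq:three}
\end{equation}
Conjugating a pulse by $\sz$ only adds $\pi$ to its phases. So the common factor $\sz$ can be moved to the far right, and is cancelled by applying the construction to $U_q\sz$ instead of $U_q$.

\subsection{Statistical Variance}

Let $\vartheta_*$ be the acute angle with $\cos^2\vartheta_*=1/3$, which corresponds to the optimal working point found in Ref.~\cite{YT}. In each run, measure qubit $q$ along an axis $\vec n_q$ with polar angle $\vartheta_q=\vartheta_*e^{-\epsilon_q}$ and an azimuth drawn independently and uniformly from $\{0,2\pi/3,4\pi/3\}$. Lemma~\ref{lem:rot} provides the pulse. Put
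\begin{equation}
\Sigma_q=\mathbb E\,\vec n_q\vec n_q^{\,T}={\rm diag}\big(\tfrac12\sin^2\vartheta_q,\tfrac12\sin^2\vartheta_q,\cos^2\vartheta_q\big),
\end{equation}
and for outcomes $s_q=\pm1$ record
\begin{equation}
\hat R=\bigotimes_q\tfrac12\big[1+s_q(\Sigma_q^{-1}\vec n_q)\cdot\vec\sigma\big].
\end{equation}
For one qubit with Bloch vector $\vec r$ we have $\mathbb E\,s_q\vec n_q=\Sigma_q\vec r$. So $\mathbb E\hat R=\rho$ for product states, and by linearity for all states. Since $\sin^2\vartheta_q\le2/3$ and $\sin\vartheta/\vartheta$ is decreasing,
\begin{equation}
\Tr\hat R^2=\prod_q\frac12\Big[1+\frac4{\sin^2\vartheta_q}+\frac1{\cos^2\vartheta_q}\Big]\le\prod_q\frac{5\sin^2\vartheta_*}{\sin^2\vartheta_q}\le5^Ne^{2\sum_q\epsilon_q}.
\end{equation}
Averaging $\hat R$ over $\Ntot$ runs gives Eq.~\eqref{eq:upper}, and proves Theorem~\ref{thm:main}(a).

\section{Crowded Systems}\label{sec:lower}

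We turn to Theorem~\ref{thm:main}(b), again in units with $T=1$. We may assume $E>0$. We divide the qubits into clusters that account for the energy $E$, and then find on each cluster an observable that no short pulse can detect.

\subsection{Clusters}

Order the couplings as $\gl_1<\dots<\gl_N$. Call a pair $q<r$ \emph{tight} if $\gl_r-\gl_q<2\pi(r-q)$. Two qubits belong to the same cluster if their couplings lie in one connected component of the union of the intervals $[\gl_q,\gl_r]$ over tight pairs. Any remaining qubit is a cluster by itself.

A cluster $S$ of $k\geq 2$ qubits has diameter at most $4\pi k$. Indeed, a minimal cover by tight intervals covers each of its $k-1$ gaps at most twice, and a tight interval is shorter than $2\pi$ times the number of gaps it covers.

If $q\in S$ and $r\notin S$, then $|\gl_q-\gl_r|\ge2\pi|q-r|$. By Eq.~\eqref{eq:g}, these $r$ contribute at most $h/2$ to the sum in Eq.~\eqref{eq:E}. For the other $r$ we use $g(h,\Delta)\le g(2k,\Delta)+h/(2k)$. The terms linear in $h$ then add up to at most $h$, so
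\begin{equation}
e_q\le\sum_{r\in S\setminus\{q\}}g(2k,\gl_q-\gl_r)\le\sum_{r\in S\setminus\{q\}}\log\frac{13k}{|\gl_q-\gl_r|},
\end{equation}
where we used $16\pi^2+4<13^2$. Thus
\begin{equation}
E\le2\sum_SW_S,\qquad W_S=\sum_{q<r\in S}\log\frac{13|S|}{|\gl_q-\gl_r|}\ge0 .
\label{eq:EW}
\end{equation}

\subsection{Dark Observables}

Fix a cluster $S=\{1,\dots,k\}$ with $k\ge2$, after relabeling. Put $m=\lfloor k/2\rfloor$ and $\kappa=m(k-m)$, and define
\begin{equation}
O_S=\sum_{I\subset S,\,|I|=m}c_I\prod_{q\in I}\sx_q\prod_{r\in S\setminus I}\sz_r,\qquad c_I=\prod_{q\in I,\,r\in S\setminus I}\frac1{\gl_q-\gl_r}.
\end{equation}
The coefficients have the Jastrow form of the Haldane--Shastry wavefunction \cite{HS}. The signal that $O_S$ produces under a given pulse is $\Phi_S(\gl_1,\dots,\gl_k)$, where
\begin{equation}
\Phi_S(z_1,\dots,z_k)=\sum_{|I|=m}\frac{\prod_{q\in I}n_{\rm x}(z_q)\prod_{r\in S\setminus I}n_{\rm z}(z_r)}{\prod_{q\in I,\,r\in S\setminus I}(z_q-z_r)} .
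\end{equation}

\begin{lemma}\label{lem:dark}
For every pulse of duration at most $1/800$, $|\Phi_S(\gl_1,\dots,\gl_k)|\le e^{-W_S/2}\max_I|c_I|$.
\end{lemma}

\begin{proof}
The function $\Phi_S$ is symmetric. Its product with the Vandermonde determinant is entire and antisymmetric, and so is divisible by that determinant. Hence $\Phi_S$ is entire.

Set $z_q=\gl_q+\zeta v_q$ with $v_q=800\,[q-(k+1)/2]$, so that $\sum_q|v_q|=800\kappa$. As a function of $\zeta$, $\Phi_S$ tends to zero at both ends of the strip $|{\rm Im}\,\zeta|\le1$, by Eq.~\eqref{eq:type}. Its value at $\zeta=0$ is therefore bounded by its supremum on the lines ${\rm Im}\,\zeta=\pm1$.

On these lines each numerator is at most $e^\kappa$ in modulus, and $|z_q-z_r|\ge800|q-r|$. For fixed $q\in I$, the $j$th smallest of the distances $|q-r|$ with $r\notin I$ is at least $j/2$. Their product is thus at least $(k-m)!/2^{k-m}\ge(k/4e)^{k-m}$, and each denominator is at least $(200k/e)^\kappa$. There are $\binom km\le2^\kappa$ terms, so
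\begin{equation}
|\Phi_S(\gl_1,\dots,\gl_k)|\le\Big(\frac{e^2}{100k}\Big)^\kappa\le(13k)^{-\kappa}.
\end{equation}
A uniformly random $I$ separates a given pair with probability $\nu=\kappa/\binom k2\ge1/2$. The geometric mean of the $|c_I|$ is therefore $\prod_{q<r}|\gl_q-\gl_r|^{-\nu}$, and
\begin{equation}
\frac{|\Phi_S|}{\max_I|c_I|}\le\prod_{q<r}\Big(\frac{|\gl_q-\gl_r|}{13k}\Big)^\nu=e^{-\nu W_S}\le e^{-W_S/2}.\qedhere
\end{equation}
\end{proof}

Let $O$ be the tensor product of the $O_S$ over all clusters with $|S|\geq2$, and of the identity on the remaining qubits. Since $E>0$ there is at least one such cluster, so $O$ is traceless, Hermitian and nonzero. Its normalized positive and negative parts are orthogonal states with $\rho_+-\rho_-=2O/\|O\|_1$. Pairing $O$ with a Pauli string shows that $\|O\|_1\ge2^N\prod_S\max_I|c_I|$.

An outcome $\vec s$ has projector $\Pi_{\vec s}=\bigotimes_q\frac12[1+s_q\vec n(\gl_q)\cdot\vec\sigma]$, and $\Tr(O\Pi_{\vec s})=\pm\prod_S\Phi_S$. By Lemma~\ref{lem:dark} and Eq.~\eqref{eq:EW}, the outcome distributions of $\rho_\pm$ in one run have total variation distance
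\begin{equation}
\frac{2^N\prod_S|\Phi_S|}{\|O\|_1}\le e^{-\sum_SW_S/2}\le e^{-E/4}.
\end{equation}
This holds for every allowed pulse. Coupling the two experiments run by run, the full records of any adaptive protocol have total variation distance at most $\Ntot e^{-E/4}$. Success probability $2/3$ requires a distance of at least $1/3$, which proves Theorem~\ref{thm:main}(b).

\section{Evenly Spaced Systems}\label{sec:comb}

The constants above are far from optimal. For a detuned system with frequencies $\gl_q=q\delta$, $q=0,\dots,N-1$, we can do much better. A \emph{$d$-step sequence} consists of $d+1$ instantaneous common rotations $V_j\in SU(2)$, separated by free precession for a time $\tau=2\pi/(N\delta)$. Up to a phase it applies
\begin{equation}
U=V_dD(z)V_{d-1}\cdots D(z)V_0,\qquad D(z)={\rm diag}(1,z),\qquad z=e^{i\theta},
\label{eq:seq}
\end{equation}
where qubit $q$ has $\theta=\theta_q=2\pi q/N$ and $z=z_q=e^{i\theta_q}$. The inverse of such a sequence is again of this form, since $\sx$ reverses the precession.

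\begin{theorem}\label{thm:comb}
Let $N\ge3$.

(a) Every product state is prepared exactly from $\ket0^{\otimes N}$ by an $(N-1)$-step sequence, of duration $(2\pi/\delta)(1-1/N)$.

(b) Any pulse whatever that flips the middle qubit and leaves the others in $\ket0$ has duration at least $(2\pi/\delta)[1-O(N^{-1}\log N)]$.

(c) The outcome probabilities of all $d$-step sequences determine every $N$-qubit state if and only if $d\ge\lfloor N/2\rfloor$.
\end{theorem}

Steering all $N$ qubits to arbitrary targets thus takes asymptotically no longer than addressing one of them. By Eq.~\eqref{eq:three}, any layer of single-qubit gates takes less than $6\pi/\delta$.

\subsection{State Preparation}

\emph{Proof of (a).} Let $t_q\in\mathbb C^2$ be the target unit vectors. For $\alpha\in\mathbb R^N$, let $\psi(\theta)=\sum_{k=0}^{N-1}\psi_ke^{ik\theta}$ be the unique interpolant with $\psi(\theta_q)=e^{i\alpha_q}t_q$. In general $\psi$ does not have unit norm between the nodes, and so is not the response of any pulse. We choose the free phases $\alpha$ to maximize the mean degree
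\begin{equation}
\mathcal K(\alpha)=\sum_kk\|\psi_k\|^2=\frac1N\sum_q\langle\psi(\theta_q),-i\psi'(\theta_q)\rangle .
\end{equation}
This is a Hermitian form in the values $\psi(\theta_q)$, so
\begin{equation}
\frac{\partial\mathcal K}{\partial\alpha_q}=\frac2N\,{\rm Re}\,\langle i\psi(\theta_q),-i\psi'(\theta_q)\rangle=-\frac1N\,\frac{d\|\psi\|^2}{d\theta}(\theta_q).
\end{equation}
At the maximum, and in fact at any critical point, $\|\psi\|^2-1$ therefore has a double zero at each of the $N$ nodes. It is a trigonometric polynomial of degree at most $N-1$, so it vanishes identically.

The Shinnar--Le Roux recursion \cite{SLR} now applies. If a unit polynomial $\psi$ has degree at most $d\geq1$, then $\langle\psi_0,\psi_d\rangle=0$. Choose $V_d$ with $V_d^\dagger\psi_0\in\mathbb C\ket0$ and $V_d^\dagger\psi_d\in\mathbb C\ket1$. Then $D^{-1}V_d^\dagger\psi$ is a unit polynomial of degree at most $d-1$. Iterating gives $\psi=U\ket0$ with $U$ as in Eq.~\eqref{eq:seq} and $d=N-1$. \qed

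\medskip
\emph{Proof of (b).} Suppose the duration is $2(\pi-\epsilon)/\delta$ with $\epsilon>0$. Put $m=\lfloor(N-1)/2\rfloor$ and $b(x)=\bra1U((m+x)\delta)\ket0$. Then $|b(0)|=1$, $b$ vanishes at the integers $0<|x|\le m$, and $|b(x)|\le e^{(\pi-\epsilon)|{\rm Im}\,x|}$ by Eq.~\eqref{eq:type}. With $R=m+1/2$, integrate
\begin{equation}
b(x)\,e^{-\epsilon x^2/R}/\sin\pi x
\end{equation}
around the rectangle $|{\rm Re}\,x|\le R$, $|{\rm Im}\,x|\le R/2$. The only pole is at $0$, so the integral has modulus $2$. The integrand is $O(e^{-\epsilon R/4})$ on the horizontal sides and $O(e^{-3\epsilon R/4})$ on the vertical sides. Hence $e^{\epsilon R/4}=O(R)$, and $\epsilon=O(N^{-1}\log N)$. \qed

\subsection{State Tomography}

\emph{Proof of (c).} Suppose first that $2d+1\ge N$, and that $\Tr(O\Pi_{\vec s})=0$ for all sequences and outcomes. Expand in the signs $s_q$. For every subset $S$, the Pauli terms of $O$ with support $S$ then define a multilinear form $F_S$ that vanishes on the matrices $\vec n(\theta_q)\cdot\vec\sigma$, $q\in S$. We must show that $F_S=0$.

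These matrices are nonzero multiples of $\adj(U)\sz U$ evaluated at $z_q$, where $\adj$ is the adjugate. The value of $F_S$ on the latter is a polynomial that is homogeneous in the entries of each $V_j$. It vanishes when all $V_j\in SU(2)$, hence when all $V_j\in SL_2(\mathbb C)$, and hence for arbitrary complex matrices $V_j$.

Take $V_d=uw^T$ with $u=(1,1)^T$, and let $\varepsilon=i\sy$. Using $\adj(U)=\varepsilon U^T\varepsilon^{-1}$ we find
\begin{equation}
\adj(U)\sz U=2\varepsilon\psi\psi^T,\qquad\psi(z)=V_0^TD(z)\cdots V_{d-1}^TD(z)w .
\end{equation}
Such $\psi$ are dense among $\mathbb C^2$-valued polynomials of degree at most $d$. This follows by induction: if $\psi_0,\psi_d$ are independent and $V_0^T$ has them as columns, then $(V_0^TD)^{-1}\psi$ is a polynomial of degree at most $d-1$.

Write $\psi=(a,b)^T$. At $a=z^d$, $b=1$, the variation of $b/a$ is $(z^d\delta b-\delta a)/z^{2d}$, whose numerator is an arbitrary polynomial of degree at most $2d$. Since $N\le2d+1$, the ratios $y_q=b(z_q)/a(z_q)$ fill an open set. As $y$ ranges over an open set, the matrices $\varepsilon(1,y)^T(1,y)$ span all traceless matrices. So $F_S=0$ for every $S$, and $O=0$.

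Now suppose $d<\lfloor N/2\rfloor$. It suffices to find a nonzero real multilinear form in $\vec x_0,\dots,\vec x_{N-1}\in\mathbb R^3$ that vanishes whenever $\vec x_q=\vec n(\theta_q)$. Substituting $\vec\sigma_q$ for $\vec x_q$ then gives a traceless observable that no sequence detects.

Let $K$ be the real antisymmetric circulant matrix that differentiates trigonometric polynomials of degree less than $N/2$ on the nodes, and annihilates the vector $(-1)^q$ if $N$ is even. Define the antisymmetric matrix
\begin{equation}
M_{qr}=K_{qr}\,\vec x_q\cdot\vec x_r .
\end{equation}
The axis $\vec n(\theta)$ is a trigonometric polynomial of degree at most $d$ and has unit length. So at $\vec x_q=\vec n(\theta_q)$ we have $\sum_rM_{qr}=\vec n(\theta_q)\cdot\vec n'(\theta_q)=0$, and $M$ is singular.

For even $N$, our form is the Pfaffian of $M$, a relative of the Moore--Read wavefunction \cite{MR}. For odd $N$, it is the Pfaffian of $M$ bordered antisymmetrically by the entries $(\vec x_q)_{\rm x}\cos[(N-1)\theta_q/2]$. These entries sum to zero at $\vec x_q=\vec n(\theta_q)$, because $d<(N-1)/2$, so the bordered matrix is singular too.

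It remains to check that the form is nonzero. Let $I=\{0,1\}$ for even $N$ and $I=\{0\}$ for odd $N$. Set $\vec x_q$ to the X axis for $q\in I$ and to the Y axis otherwise. Up to sign, the form becomes the Pfaffian of $K$ with the rows and columns in $I$ deleted, multiplied for even $N$ by $K_{01}=\frac12\cot(\pi/N)\ne0$. Restriction to $I$ is a bijection from $\ker K$ to $\mathbb R^I$. If $v$ vanishes on $I$ and $Kv$ is supported on $I$, then $Kv=0$, since $Kv\perp\ker K$, and so $v=0$. The submatrix is therefore invertible. \qed

\section{Discussion}

We have determined how the cost of QST through a single drive line depends on the couplings and on the pulse duration. The exponential duration found in Ref.~\cite{YT} comes from using a constant drive. With phase modulation, a duration linear in $N$ is both necessary and sufficient for QST with $e^{O(N)}$ runs, and for separated couplings the shared line reproduces individual control exactly. As an illustration, ten detuned qubits spaced by $100$~MHz can be measured in any product basis after $9$~ns of free precession, if the common rotations are idealized as instantaneous.

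Our results assume that the couplings are known and that the qubits do not interact during the pulse. The pulses of Sec.~\ref{sec:upper} are obtained by an existence proof, and we do not give an efficient algorithm for finding them. Those of Theorem~\ref{thm:comb}(a) require only a critical point of one explicit function of $N$ phases.

Theorem~\ref{thm:main} locates the transition from $e^{\Omega(N^2)}$ to $e^{O(N)}$ runs only up to a constant factor in the duration. Theorem~\ref{thm:comb}(c) places a sharp threshold at half the Nyquist time, but only for uniqueness of the state and for sequences on a fixed clock. The sharp constant for general pulses remains open, as does the least duration needed to estimate the purity alone.

\appendix

\section{Generating interpolating polynomials}\label{app:interp}

We prove Lemma~\ref{lem:interp}. Interpolation by functions of exponential type goes back to Ingham and Beurling, and its treatment by subharmonic weights to Refs.~\cite{BOC,OCS}. Here we need a bound at each point of an arbitrary finite set, and we obtain the weight from a variational problem. We use the one-dimensional case of the Ohsawa--Takegoshi theorem \cite{OT}:

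\emph{There is an absolute constant $C_0$ such that, for every subharmonic $\varphi$ on $\mathbb C$ and every $z_0$ with $\varphi(z_0)>-\infty$, there is an entire function $f$ with $f(z_0)=1$ and}
\begin{equation}
\int_{\mathbb C}\frac{|f(z)|^2e^{-2\varphi(z)}}{(1+|z-z_0|^2)^2}\,d^2z\le C_0e^{-2\varphi(z_0)} .
\label{eq:OT}
\end{equation}

\subsection{Heights}

Let $\cX=\{\pm\gl_q\}$, put $e_{\pm\gl_q}=e_q$, and let $\Gamma_x(h)=\sum_{y\in\cX\setminus\{x\}}g(h,x-y)$. We have $\gl_q+\gl_r\ge|\gl_q-\gl_r|$ and $g(h,2\gl_q)\le h/2$, so Eq.~\eqref{eq:E} gives
\begin{equation}
\Gamma_x(h)\le2e_x+3h .
\label{eq:Gamma}
\end{equation}
For $h_x\ge0$, $x\in\cX$, consider the following function, where the first sum is over unordered pairs of distinct points:
\begin{equation}
J(h)=\sum_{\{x,y\}}g(h_x+h_y,x-y)-7\sum_xh_x\le\sum_x\Gamma_x(2h_x)-7\sum_xh_x\le4E-\sum_xh_x .
\end{equation}
It attains its maximum, and we fix a maximizer $h$. Since $J(h)\ge J(0)=0$,
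\begin{equation}
\sum_xh_x\le4E .
\label{eq:sumh}
\end{equation}

Put $\ell_x=h_x+1$ and $w_x=x+i\ell_x$. From $\log t\ge1-1/t$ we get, for $s\ge0$,
\begin{equation}
g(s+2,\Delta)-g(s,\Delta)\ge\frac{s+2}{\Delta^2+(s+2)^2}.
\end{equation}
Raising $h_x$ by $2$ cannot increase $J$. Including the term $y=x$, which is at most $1/2$, we find
\begin{equation}
\sum_{y\in\cX}\frac{\ell_x+\ell_y}{|w_x-\bar w_y|^2}\le14+\frac12 .
\end{equation}
Given a real $t$, let $w_x$ be the nearest of the points $w_y$ to $t$. Then $|w_x-\bar w_y|\le2|t-w_y|$ for all $y$, and so
\begin{equation}
\sum_{y\in\cX}\frac{\ell_y}{(t-y)^2+\ell_y^2}\le58 .
\end{equation}

Next, let $P=4(\max_q\gl_q+\sum_x\ell_x)\ge12$ and $\tau=2\pi/P$. By Eq.~\eqref{eq:sumh}, $1/\tau$ has the stated size. Extend the heights $\ell_y$ periodically to $\cY=\cX+P\mathbb Z$. For $|t|\le P/2$, the copy of $\cX$ shifted by $jP$, $j\neq0$, is at distance at least $|j|P/4$ from $t$. These copies add at most $(16\pi^2/3)\sum_x\ell_x/P^2<2$ to the last sum. By periodicity, for all real $t$,
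\begin{equation}
p(t)\equiv\sum_{y\in\cY}\frac{\ell_y}{(t-y)^2+\ell_y^2}\le60 .
\label{eq:p}
\end{equation}

Finally, define
\begin{equation}
G_q=\sum_{y\in\cY\setminus\{\gl_q\}}g(\ell_y,\gl_q-y),\qquad
\epsilon_q=2e_q+h_{\gl_q}+\sum_{y\in\cX\setminus\{\gl_q\}}g(2h_y,\gl_q-y).
\end{equation}
The shifted copies are at distance at least $|j|P/2$ from $\gl_q$, and contribute at most $(2\pi^2/3)\sum_x\ell_x^2/P^2<1$ to $G_q$. For $y\in\cX$ we use $g(\ell_y,\Delta)\le g(2h_y,\Delta)+g(2,\Delta)$, together with $\Gamma_{\gl_q}(2)\le2e_q+6$. Since $\log\ell_x\le h_x$, Eqs.~\eqref{eq:Gamma} and \eqref{eq:sumh} give
\begin{equation}
G_q+\log\ell_{\gl_q}\le7+\epsilon_q,\qquad
\sum_q\epsilon_q\le2E+4E+\sum_y\Gamma_y(2h_y)\le34E .
\label{eq:G}
\end{equation}

\subsection{Polynomials}

For $z=t+is$ put
\begin{equation}
\varphi_q(z)=60|s|+\sum_{y\in\cY\setminus\{\gl_q\}}\log\frac{|z-y|}{|t-y+i(|s|+\ell_y)|}.
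\end{equation}
Each term of the sum is negative, and is $O(y^{-2})$ for large $y$, locally uniformly in $z$. The numerators give subharmonic functions. In any partial sum, what remains is continuous and harmonic off the real axis. Its derivative in $s$ jumps across that axis by at least $2[60-p(t)]\ge0$. So the partial sums are subharmonic, and so is their decreasing limit $\varphi_q$. Moreover,
\begin{equation}
\varphi_q(z)\le60|s|,\qquad\varphi_q(\gl_q)=-G_q .
\end{equation}

Let $f_q$ be given by Eq.~\eqref{eq:OT} with $\varphi=\varphi_q$ and $z_0=\gl_q$. The weight $e^{-2\varphi_q}$ is not integrable near any point of $\cY\setminus\{\gl_q\}$, so $f_q$ vanishes at all these points. The mean value inequality on unit discs gives $|f_q(z)|\le C'e^{G_q+60|s|}(1+|z-\gl_q|^2)$ with $C'$ absolute. Therefore
\begin{equation}
L_q(z)=f_q(z)\Big[\frac{\sin(z-\gl_q)}{z-\gl_q}\Big]^4\qquad\text{satisfies}\qquad|L_q(z)|\le\frac{C''e^{G_q+64|s|}}{1+|z-\gl_q|^2},
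\end{equation}
with $C''$ absolute. By the Paley--Wiener theorem, the Fourier transform of $L_q$ is supported in $[-64,64]$. Computing Fourier coefficients then shows that
\begin{equation}
b_q(\tau\gl)=\sum_{j\in\mathbb Z}\big[L_q(\gl+jP)-L_q(-\gl+jP)\big]
\end{equation}
defines an odd trigonometric polynomial of degree at most $64/\tau$. It has $b_q(\tau\gl_r)=\delta_{qr}$, because $L_q$ equals $1$ at $\gl_q$ and $0$ on the rest of $\cY$.

For real $t$ and $\ell=\ell_{\gl_q}\ge1$, Eq.~\eqref{eq:G} gives
\begin{equation}
e^{-\epsilon_q}|L_q(t)|\le\frac{C''e^7}{\ell\,[1+(t-\gl_q)^2]}\le\frac{C''e^7\,\ell}{\ell^2+(t-\gl_q)^2}.
\end{equation}
Summing over $q$ and $j$ and using Eq.~\eqref{eq:p},
\begin{equation}
\sum_qe^{-\epsilon_q}|b_q(\tau\gl)|\le C''e^7\,[p(\gl)+p(-\gl)]\le120\,C''e^7 .
\end{equation}
This proves Lemma~\ref{lem:interp}. \qed

\section{Averaging over random couplings}\label{app:random}

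We prove Eq.~\eqref{eq:random}. Fix $q$, condition on $\gl_q$, and put $\xi(h)=\sum_{r\ne q}h/[(\gl_q-\gl_r)^2+h^2]$. This is the derivative of the sum in Eq.~\eqref{eq:E}, so
\begin{equation}
e_q\le\int_0^\infty\max\{\xi(h)-T,0\}\,dh\le\int_0^\infty\frac{e^{-hT}\,(e^{h\xi(h)}-1)}{h}\,dh .
\end{equation}
The terms of $h\xi(h)$ are independent, lie in $[0,1]$, and have mean at most $\pi h/\Lambda$. Since $e^x\le1+2x$ on $[0,1]$, we have $\mathbb E\,e^{h\xi(h)}\le e^{ah}$ with $a=2\pi N/\Lambda$. For $T>a$, Frullani's integral gives $\mathbb E\,e_q\le\log[T/(T-a)]$. Summing over $q$ proves the claim. \qed

\begin{thebibliography}{99}
\bibitem{YT} Y. Yanay and C. Tahan, \emph{Fourier-style quantum state tomography and purity measurement of a multi-qubit system from Bloch rotations}, arXiv:2101.05860.
\bibitem{KL} N. Khaneja and J.-S. Li, \emph{Noncommuting vector fields, polynomial approximations and control of inhomogeneous quantum ensembles}, arXiv:quant-ph/0510012.
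\bibitem{SLR} J. Pauly, P. Le Roux, D. Nishimura, and A. Macovski, IEEE Trans. Med. Imaging \textbf{10}, 53 (1991).
\bibitem{LYC} G. H. Low, T. J. Yoder, and I. L. Chuang, \emph{The methodology of resonant equiangular composite quantum gates}, arXiv:1603.03996.
\bibitem{Boozer} A. D. Boozer, \emph{Time-optimal synthesis of SU(2) transformations for a spin-1/2 system}, arXiv:1109.5412.
\bibitem{Assemat} E. Ass\'emat \emph{et al.}, \emph{Simultaneous time-optimal control of the inversion of two spin 1/2 particles}, arXiv:1009.1077.
\bibitem{Ji} Y. Ji, J. Bian, M. Jiang, D. D'Alessandro, and X. Peng, \emph{Time-optimal control of independent spin-1/2 systems under simultaneous control}, arXiv:1810.07905.
\bibitem{Zhang} T.-M. Zhang, R.-B. Wu, F.-H. Zhang, T.-J. Tarn, and G.-L. Long, \emph{Minimum-time selective control of homonuclear spins}, arXiv:1607.03213.
\bibitem{Menta} R. Menta, F. Cioni, R. Aiudi, F. Caravelli, M. Polini, and V. Giovannetti, \emph{Building globally controlled quantum processors with ZZ interactions}, arXiv:2509.09271.
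\bibitem{Matsuda} R. Matsuda \emph{et al.}, \emph{Selective excitation of superconducting qubits with a shared control line through pulse shaping}, arXiv:2501.10710.
\bibitem{Tran} M. C. Tran, D. K. Mark, W. W. Ho, and S. Choi, \emph{Measuring arbitrary physical properties in analog quantum simulation}, arXiv:2212.02517.
\bibitem{McGinley} M. McGinley and M. Fava, \emph{Shadow tomography from emergent state designs in analog quantum simulators}, arXiv:2212.02543.
\bibitem{Liu} Z. Liu, Z. Hao, and H.-Y. Hu, \emph{Predicting arbitrary state properties from single Hamiltonian quench dynamics}, arXiv:2311.00695.
\bibitem{Haah} J. Haah, A. W. Harrow, Z. Ji, X. Wu, and N. Yu, IEEE Trans. Inf. Theory \textbf{63}, 5628 (2017).
\bibitem{HS} F. D. M. Haldane, Phys. Rev. Lett. \textbf{60}, 635 (1988); B. S. Shastry, \emph{ibid.} \textbf{60}, 639 (1988).
\bibitem{MR} G. Moore and N. Read, Nucl. Phys. B \textbf{360}, 362 (1991).
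\bibitem{BOC} B. Berndtsson and J. Ortega-Cerd\`a, J. Reine Angew. Math. \textbf{464}, 109 (1995).
\bibitem{OCS} J. Ortega-Cerd\`a and K. Seip, J. Funct. Anal. \textbf{162}, 400 (1999).
\bibitem{OT} T. Ohsawa and K. Takegoshi, \emph{On the extension of $L^2$ holomorphic functions}, Math. Z. \textbf{195}, 197 (1987). We use their extension theorem for Stein manifolds, applied to $\mathbb C$ and the defining function $z-z_0$.
\end{thebibliography}

\end{document}
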